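# A Translation Proof of the Volume Law for Discontinuities in Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse Mixture-of-Experts (SMoE) layer can jump wherever gating scores tie at the Top-$k$ threshold. Tran Huu et al. (2026) showed that, in a ball of radius $R$, the $\epsilon$-thickenings of the order-$n$ and order-$m$ discontinuity sets have volume ratio equal to an explicit constant times $(\epsilon/R)^{n-m}(1+O(1/R))$. We give a short proof of this theorem. Each thickened piece of the discontinuity set lies between two translates of a single prism, and the inner translates are pairwise disjoint. The theorem follows by adding volumes of products, with no slicing integrals, overlap estimates or cone duality. The argument also gives explicit bounds at finite radius. It extends to thickenings in logit space, where it corrects a constant.

## 1 Introduction

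Mixture-of-Experts models (Jacobs et al., 1991) combine several predictors through a gate. Their sparse form evaluates only the $k$ experts with the highest scores (Shazeer et al., 2017). This saves computation, but the selected experts change abruptly where scores tie. It is therefore natural to ask how much of the input space lies near a tie.

Several recent works study this geometry. Su et al. (2026) describe the Top-$k$ partition through the normal fan of a hypersimplex. Rastegar (2026) uses the coarea formula to estimate the probability of nearly tied pairs of scores. The closest work is Tran Huu et al. (2026), who classify ties by order and compare the volumes of their neighborhoods. Their main theorem (Theorem 4.4, restated as Theorem A.18) is the subject of this paper, and theirs is the only earlier proof of it that we know. Classical tube formulas do not directly give it. Steiner formulas for convex bodies and cones (Schneider, 2014; McCoy and Tropp, 2014) require convexity, and the theorem on Minkowski content (Federer, 1969, 3.2.39) gives no rate. Appendix B explains the picture behind our argument, compares it with the original and credits its ingredients.

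## 2 Problem Formulation

The order-$r$ discontinuity set consists of finitely many flat pieces of codimension $r$. The volume of its $\epsilon$-thickening should be close to the total area of the pieces times the volume of an $r$-dimensional $\epsilon$-ball. There are two obstacles. *Overhang*: a thickened piece extends past the edges of the piece. *Overlap*: different thickened pieces intersect. We remove the first by translating in one direction and the second by translating in the opposite direction.

**Contributions.**

1. **A short proof.** We prove the relative volume theorem under the original assumptions, with the same constant and error term.
2. **Finite-radius bounds.** The volume lies between the values of its leading term at $R-c$ and $R+c$, for an explicit $c$.
3. **Logit-space thickening.** The same argument gives the $\ell_\infty$ version, including a factor $(n+1)/(m+1)$ that is missing from the original statement.

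## 3 Top-$k$ Gating and Its Discontinuities

### 3.1 Background on the Gate

The scores of $M$ experts at an input $x\in\mathbb R^D$ are $z(x)=Wx+b$, where $W$ has rows $a_1^\top,\dots,a_M^\top$. We write $z_{[1]}\ge\dots\ge z_{[M]}$ for the sorted scores. Throughout we make the standing assumptions of Tran Huu et al. (2026, Appendix A.2.2):
$$1\le k<M<D,\qquad \operatorname{rank}W=M.$$
Thus $W^+:=W^\top(WW^\top)^{-1}$ satisfies $WW^+=I$. We put $L:=\max_{i,j}\|a_i-a_j\|>0$. We write $B(x,R)$ for an open Euclidean ball, $\lambda^d$ for $d$-dimensional volume, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$.

### 3.2 Discontinuities and Their Orders

**Definition 3.1 (Order-$r$ discontinuity).** The set $\Gamma^{(r)}$ consists of the inputs at which $z_{[k]}=z_{[k+1]}$ and exactly $r+1$ scores take this value.

Let $\mathcal J_r$ be the family of $(r+1)$-subsets of $\{1,\dots,M\}$. For $J\in\mathcal J_r$, fix $j\in J$, and let $A_J$ have rows $(a_i-a_j)^\top$ for $i\in J\setminus\{j\}$. The *tie flat* and the *slice* of $J$ are
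$$S_J:=\{x: z_i(x)=z_j(x)\text{ for all }i\in J\},\qquad \Gamma^{(r)}_J:=\Gamma^{(r)}\cap S_J .$$
Since $z$ is onto, the $S_J$ are distinct flats of codimension $r$.

A $k$-set $\mathbb S$ is *admissible* for $J$ if it contains some but not all of $J$. Such sets exist because $1\le k<M$. The *pattern* of $(J,\mathbb S)$ is the vector equal to $0$ on $J$, to $1$ on $\mathbb S\setminus J$, and to $-1$ elsewhere.

**Remark 3.2.** For $r\ge M$ the set $\Gamma^{(r)}$ is empty, so only orders below $M$ need be considered. Replacing "exactly" by "at least" in Definition 3.1 changes none of the volumes or densities below (Appendix B.3).

## 4 Asymptotic Measure of the Thickenings

We state the results here and prove them in Appendix A.

**Euclidean thickening.** The discontinuity sets are unbounded, so we measure them inside a large ball.

**Definition 4.1 (Thickening and slice density).** Let $T_\epsilon(E):=E+B(0,\epsilon)$, and set
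$$U_r(R):=\lambda^D\big(T_\epsilon(\Gamma^{(r)})\cap B(0,R)\big),\qquad
\alpha_{J,r}:=\lim_{R\to\infty}\frac{\lambda^{D-r}\big(\Gamma^{(r)}_J\cap B(0,R)\big)}{\omega_{D-r}R^{D-r}}.$$

**Theorem 4.2 (Relative volume across orders).** *Let $\epsilon>0$ and*
$$c=c(\epsilon):=\|W^+b\|+\big(1+2L\sqrt M\,\|W^+\|\big)\epsilon .$$
*For $1\le r<M$, every limit $\alpha_{J,r}$ exists and lies in $(0,1]$, and for all $R>c$,*
$$(R-c)^{D-r}\ \le\ \frac{U_r(R)}{\omega_{D-r}\,\omega_r\,\epsilon^r\sum_{J\in\mathcal J_r}\alpha_{J,r}}\ \le\ (R+c)^{D-r}. \tag{1}$$
*Consequently, for $1\le m,n<M$,*
$$\frac{U_n(R)}{U_m(R)}=\frac{\sum_{J\in\mathcal J_n}\alpha_{J,n}}{\sum_{J\in\mathcal J_m}\alpha_{J,m}}\cdot\frac{\omega_{D-n}\,\omega_n}{\omega_{D-m}\,\omega_m}\left(\frac{\epsilon}{R}\right)^{n-m}\left(1+O\!\left(\frac1R\right)\right). \tag{2}$$

**Remark 4.3.** Formula (2) is due to Tran Huu et al. The bounds (1) sharpen their expansion of $U_r(R)$ and show that the relative error is $O(c/R)$. For a gate without bias this is $O(\epsilon/R)$, so the law also holds as $\epsilon\to0$ in a fixed ball.

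The original theorem also records a quantitative range for the densities. It is not needed for (2), so we state it separately. Here $I$ denotes the regularized incomplete beta function.

**Proposition 4.4 (Range of the densities).** *Let $1\le r\le M-2$, $d=D-r$ and $J\in\mathcal J_r$. Let $\sigma$ be the pattern of $(J,\mathbb S)$ for any admissible $\mathbb S$. There are unit vectors $\hat u\in\ker A_J$ with $\rho:=\min_{i\notin J}\sigma_i(a_i-a_j)^\top\hat u>0$, and for each of them*
$$\alpha_{J,r}\ \ge\ \tfrac12\,I_{4s^2(1-s^2)}\!\left(\tfrac{d-1}2,\tfrac12\right),\qquad s:=\frac{\rho}{4\max_{i\notin J}\|a_i-a_j\|}.$$
*If $\Gamma_J^{(r)}$ is a convex proper subset of $S_J$, then also $\alpha_{J,r}\le\frac12$.*

**Remark 4.5.** The number $s$ is the $s_{\mathbb S,J,r}$ of Tran Huu et al. They work with $-\hat u$ and truncate at $1/\sqrt2$, which has no effect because $s\le\frac14$. Their upper bound for $\alpha_{J,r}$ is printed as $\frac12$ in Theorem 4.4 and as $1$ in Theorem A.18. Only the latter holds in general: for the remaining order $r=M-1$, the slice is the whole flat and $\alpha_{J,r}=1$.

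**Thickening in logit space.** Proximity to a tie can also be measured by the change in the scores.

**Definition 4.6 ($\ell_\infty$-thickening).** Let $\operatorname{dist}_\infty(x,E):=\inf_{y\in E}\|z(x)-z(y)\|_\infty$, and set
$$U_r^\infty(R):=\lambda^D\{x\in B(0,R):\operatorname{dist}_\infty(x,\Gamma^{(r)})\le\epsilon\},\qquad \kappa_{J,r}:=\det(A_JA_J^\top)^{-1/2}.$$

**Theorem 4.7 (Relative volume in logit space).** *For $\epsilon>0$ and $1\le m,n<M$,*
$$\frac{U^\infty_n(R)}{U^\infty_m(R)}=\frac{n+1}{m+1}\cdot\frac{\sum_{J\in\mathcal J_n}\kappa_{J,n}\alpha_{J,n}}{\sum_{J\in\mathcal J_m}\kappa_{J,m}\alpha_{J,m}}\cdot\frac{\omega_{D-n}}{\omega_{D-m}}\left(\frac{2\epsilon}{R}\right)^{n-m}\left(1+O\!\left(\frac1R\right)\right).$$

**Remark 4.8.** Tran Huu et al. (2026, Theorem 4.7) state this formula, for the same thickening, without the first factor. Their proof measures a different tube, whose normal cross-section is $\{v:\|A_Jv\|_\infty\le\epsilon\}$. Their formula is correct for that tube, and Appendix A.4 proves both versions.

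## 5 Conclusion

The relative volume law for Top-$k$ discontinuities follows from two inclusions and a disjointness property, all obtained by translating along one explicit vector per piece. The argument needs affine scores and the original rank assumption, without which (1) can fail (Appendix B.3). We have not revisited the separate results of Tran Huu et al. on diffusions and smoothing.

## Appendix A: Proofs

### A.1 Notation and Sign Patterns

Fix $1\le r<M$ and put $d=D-r$. All scores vanish at $-W^+b$, and we move the origin to that point. From now on $z(x)=Wx$, each $S_J$ is a linear subspace, and the ball in Definitions 4.1 and 4.6 is $B(p,R)$ with $p=W^+b$.

Let $g_i:=z_i-z_{[k]}$. Since $-g_i$ is the $k$-th largest of the $L$-Lipschitz functions $z_l-z_i$, $1\le l\le M$, each $g_i$ is $L$-Lipschitz.

Let $\Sigma$ be the set of $\sigma\in\{-1,0,1\}^M$ with exactly $r+1$ zeros and $\sigma_{[k]}=\sigma_{[k+1]}=0$. By definition, $\Gamma^{(r)}$ is the disjoint union over $\sigma\in\Sigma$ of the sets $C_\sigma:=\{x:\operatorname{sgn}g(x)=\sigma\}$.

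Given $\sigma\in\Sigma$, we write $J$ for its zero set and take $j\in J$ as before. Then
$$C_\sigma=\{x\in S_J:\ \ell_i(x)>0\text{ for all }i\notin J\},\qquad \ell_i:=\sigma_i\,(z_i-z_j). \tag{3}$$
Indeed, both sides say that $(z_i(x)-z_j(x))_i$ has sign vector $\sigma$, a condition that forces $z_j(x)=z_{[k]}(x)$.

Finally, let $u_\sigma:=W^+\sigma$. Its score vector is $\sigma$ itself, so
$$u_\sigma\in S_J,\qquad \ell_i(u_\sigma)=1\ \text{ for all } i\notin J. \tag{4}$$

### A.2 Proof of Theorem 4.2

**Step 1 (densities).** By (3) and (4), $C_\sigma$ is a nonempty open cone in $S_J$. By scaling, there is $\alpha_\sigma>0$ such that
$$\lambda^d(C_\sigma\cap B(0,R))=\alpha_\sigma\,\omega_dR^d\qquad\text{for all }R>0.$$
The slice $\Gamma_J^{(r)}$ is the union of the $C_\sigma$ with zero set $J$, up to subsets of the $\lambda^d$-null sets $S_J\cap S_{J'}$, $J'\ne J$. The ball $B(p,R)$ lies between the balls $B(0,R\mp\|p\|)$. Hence $\alpha_{J,r}$ exists and is the sum of the corresponding $\alpha_\sigma$. It is positive because any admissible $\mathbb S$ supplies such a pattern $\sigma$, and it is at most $1$ because $\Gamma^{(r)}_J\subseteq S_J$.

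**Step 2 (two translates of a prism).** Put $t=2L\epsilon$ and $N_J=S_J^\perp\cap B(0,\epsilon)$, and define
$$P_\sigma^\pm:=C_\sigma+N_J\pm t\,u_\sigma .$$
By (3) and (4),
$$y+w+tu_\sigma\in C_\sigma\qquad\text{whenever } y\in C_\sigma,\ w\in S_J,\ \|w\|<\epsilon, \tag{5}$$
since each $\ell_i$ exceeds $0-L\epsilon+t>0$ at this point. It follows that
$$P_\sigma^+\ \subseteq\ T_\epsilon(C_\sigma)\ \subseteq\ P_\sigma^-. \tag{6}$$
The first inclusion is (5) with $w=0$. For the second, write a point of $T_\epsilon(C_\sigma)$ as $y+w+v$, with $y,w$ as in (5) and $v\in N_J$. It equals $(y+w+tu_\sigma)+v-tu_\sigma$, which lies in $P^-_\sigma$.

**Step 3 (the inner translates are disjoint).** Let $x=y+v+tu_\sigma$ with $y\in C_\sigma$ and $v\in N_J$. At the point $y+tu_\sigma\in C_\sigma$ we have $g_i=0$ for $i\in J$, and $\sigma_ig_i=\ell_i>2L\epsilon$ for $i\notin J$. Adding $v$ changes each $g_i$ by less than $L\epsilon$. Therefore
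$$g_i(x)<-L\epsilon,\qquad |g_i(x)|<L\epsilon,\qquad\text{or}\qquad g_i(x)>L\epsilon,$$
according as $\sigma_i=-1$, $0$ or $1$. So a point of $P_\sigma^+$ determines $\sigma$.

**Step 4 (adding volumes).** By (6) and Step 3,
$$\sum_{\sigma\in\Sigma}\lambda^D\big(P^+_\sigma\cap B(p,R)\big)\ \le\ U_r(R)\ \le\ \sum_{\sigma\in\Sigma}\lambda^D\big(P^-_\sigma\cap B(p,R)\big).$$
The distance from a point $y+v\pm tu_\sigma$ of $P_\sigma^\pm$ to $p$ differs from $\|y\|$ by at most $\|p\|+\epsilon+t\|u_\sigma\|\le c$. So the point lies in $B(p,R)$ if $\|y\|<R-c$, and only if $\|y\|<R+c$. Since $P^\pm_\sigma$ is a translate of the orthogonal product $C_\sigma\times N_J$,
$$\alpha_\sigma\omega_d(R-c)^d\,\lambda^r(N_J)\ \le\ \lambda^D\big(P_\sigma^\pm\cap B(p,R)\big)\ \le\ \alpha_\sigma\omega_d(R+c)^d\,\lambda^r(N_J).$$
Here $\lambda^r(N_J)=\omega_r\epsilon^r$, so summing over $\sigma$ gives (1). Dividing the cases $r=n$ and $r=m$ gives (2). $\square$

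### A.3 Proof of Proposition 4.4

By (4), $\hat u=u_\sigma/\|u_\sigma\|$ is one valid choice. For any valid $\hat u$ we use the spherical cap of Tran Huu et al. A unit vector $w\in S_J$ with $\|w-\hat u\|\le2s$ satisfies $\ell_i(w)\ge\rho-\rho/2>0$ for all $i\notin J$, so it lies in $C_\sigma$. These vectors form a cap of angular radius $\theta=2\arcsin s\le\pi/2$.

A cap of angular radius $\theta\le\pi/2$ occupies the fraction $\frac12I_{\sin^2\theta}(\frac{d-1}2,\frac12)$ of the unit sphere in $\mathbb R^d$ (Li, 2011). Since $\sin^2\theta=4s^2(1-s^2)$ and $\alpha_{J,r}\ge\alpha_\sigma$, the lower bound follows.

For the last claim, a convex proper subset of $S_J$ lies in a closed half-space of $S_J$, which has density $\frac12$. $\square$

### A.4 Other Thickenings and the Proof of Theorem 4.7

**Proposition A.1 (General cross-sections).** *For each $J\in\mathcal J_r$, let $K_J\subseteq B(0,\eta)$ be convex, and let $N_J$ be its orthogonal projection onto $S_J^\perp$. For $R>c(\eta)$, the volume of $B(p,R)\cap\bigcup_{\sigma\in\Sigma}(C_\sigma+K_J)$ lies between the two numbers*
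$$\omega_d\,\big(R\mp c(\eta)\big)^d\sum_{J\in\mathcal J_r}\alpha_{J,r}\,\lambda^r(N_J).$$

*Proof.* Define $P^\pm_\sigma$ using this $N_J$ and $t=2L\eta$, so that (5) holds with $\eta$ in place of $\epsilon$. Write each point of $K_J$ as $w+v$ with $w\in S_J$ and $v\in N_J$. Both parts have norm less than $\eta$, and every $v\in N_J$ arises in this way. For $y\in C_\sigma$,
$$y+v+tu_\sigma=(y-w+tu_\sigma)+(w+v),\qquad y+(w+v)=(y+w+tu_\sigma)+v-tu_\sigma .$$
With (5), these identities give $P^+_\sigma\subseteq C_\sigma+K_J\subseteq P^-_\sigma$. Steps 3 and 4 apply with $\eta$ in place of $\epsilon$, since their inequalities use only that $N_J$ is a measurable subset of $S_J^\perp\cap B(0,\eta)$. $\square$

*Proof of Theorem 4.7.* Take every $K_J$ equal to $K:=W^+\big((-\epsilon,\epsilon)^M\big)$, with $\eta=\sqrt M\|W^+\|\epsilon$. Membership in $\Gamma^{(r)}$ depends only on the scores, so
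$$\Gamma^{(r)}+K=\{x:\operatorname{dist}_\infty(x,\Gamma^{(r)})<\epsilon\}.$$
The map $A_J$ has kernel $S_J$, and it multiplies volumes in $S_J^\perp$ by $1/\kappa_{J,r}$. Moreover,
$$A_JN_J=A_JK=\big\{(\xi_i-\xi_j)_{i\in J\setminus\{j\}}:\ \xi\in(-\epsilon,\epsilon)^M\big\}.$$
This set is an $r$-cube of side $2\epsilon$ swept along the vector $2\epsilon(1,\dots,1)$. The cube has volume $(2\epsilon)^r$, and each of its $r$ leading facets sweeps out a further $(2\epsilon)^r$. Hence
$$\lambda^r(N_J)=(r+1)(2\epsilon)^r\kappa_{J,r}.$$
The bounds from Proposition A.1 are continuous in $\epsilon$, so by monotonicity they also hold for the set where $\operatorname{dist}_\infty\le\epsilon$. Dividing the cases $r=n$ and $r=m$ proves the theorem. $\square$

Taking instead $K_J=\{v\in S_J^\perp:\|A_Jv\|_\infty\le\epsilon\}$ gives $\lambda^r(N_J)=(2\epsilon)^r\kappa_{J,r}$. This proves the other formula in Remark 4.8.

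## Appendix B: Further Discussion

### B.1 Geometric Intuition

Take three experts and look at the plane orthogonal to the flat on which all three scores agree. The order-1 set appears as three rays from one point. A thickened ray is a half-strip with a rounded end, and the three ends overlap. Now take half-strips with square ends. Pulled back by a fixed distance, they cover the thickened rays. Pushed forward, they fit inside the thickened rays and no longer meet. Either move changes their length inside a large disc by a bounded amount, which is the source of the error $O(1/R)$.

### B.2 Translation vs. Slicing

The original proof evaluates and expands a slicing integral for tubes around flats (Propositions A.13–A.15 there). It obtains positive densities from a pointed cone, its polar and a cap estimate (Lemmas A.16–A.17). It then bounds overlaps by tubes of higher codimension and applies inclusion–exclusion. Here (4) gives positivity, Step 3 leaves no overlap to estimate, and the only sets measured in proving Theorem 4.2 are products.

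Our argument also supplies two points that the original passes over. Its Step 1 identifies a thickened slice with a product, which omits the overhang, and (6) accounts for this. Its Step 2 reads a remainder $O(R^{d-1})$ from the limit defining $\alpha_{J,r}$, and the exact scaling of the cones justifies that rate.

Several of our ingredients are standard. The conical shape of the pieces is noted by Tran Huu et al. (2026, Remark 3.3) and Su et al. (2026). Sign vectors are the usual labels for faces of hyperplane arrangements, and prisms over faces are the building blocks of Steiner's formula. Neighborhoods of a cone translated along one of its own vectors appear in other volume estimates, such as Benoist and Kobayashi (2012, Section 4.8). Step 3 is the familiar stability of a ranking under a margin, and the comparison of radii $R\pm c$ is as in Gauss's lattice point count. Our contribution is to combine them into the sandwich (6) with disjoint inner sets.

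### B.3 Conventions and the Rank Assumption

**Additional ties.** Tran Huu et al. require exactly $r+1$ tied scores in their Definition A.5 and allow more in their Definition 3.2. Suppose that more than $r+1$ scores equal $z_{[k]}(x)=z_{[k+1]}(x)$. Choose a Top-$k$ set $\mathbb S$ at $x$, and a set $J$ of $r+1$ tied indices that meets both $\mathbb S$ and its complement. Let $\sigma$ be the pattern of $(J,\mathbb S)$.

Then $x\in S_J$ and $\ell_i(x)\ge0$ for all $i\notin J$. By (4), $x+\tau u_\sigma\in C_\sigma$ for every $\tau>0$. The additional points therefore lie in the closure of $\Gamma^{(r)}$ and change neither thickening. They also lie in finitely many flats of dimension less than $d$, so they change no density.

**Dependent rows.** Let $k=2$ and $z(x)=(1+x_1,\,0,\,1-x_1)$. Then $\Gamma^{(1)}$ consists of the hyperplanes $x_1=\pm1$, each of density $1$. For $\epsilon>1$ its thickening is a single slab of width $2+2\epsilon$, whereas the leading term in (1) corresponds to total width $4\epsilon$. So the rank assumption cannot simply be dropped.
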